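# WHY CAN TWO TASKS SHARE A CHECKPOINT? A SHORT PROOF OF THE CHECKPOINT INFORMATION BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-free model merging often infers the importance of input directions from a weight update. The checkpoint information boundary of Anonymous (2027) limits this inference: in linear regression, gradient descent can reach the same weights from two covariances that have different normalized geometry on the row space of the update, even when the label map is shared. We give a simpler proof of the full theorem. For the shared-label claim, we fix the update first and write down the eigenvectors of both covariances. Matching the endpoints then takes only the scalar intermediate value theorem, and the geometries differ because they rank two directions in opposite orders. No matrix inverse function, Schur complement, or asymptotic expansion is needed. The proof also gives more, since it applies to every update in the stated rank range and needs only one positive step.

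## 1 INTRODUCTION

Model merging builds one model from several experts that were fine-tuned from the same initialization. To preserve an expert's outputs, it helps to know the covariance of that expert's inputs (Jin et al., 2023). When the data are unavailable, the natural source of evidence is the task vector, that is, the difference between the final and initial weights (Ilharco et al., 2023).

Theorem 1 of Anonymous (2027) shows how little this evidence can determine. Part (a) gives two regression tasks with the same label map and the same endpoint, whose normalized covariances disagree on the row space of the update. Part (b) shows that, if the label map is unknown, every positive-definite normalized covariance on that space is possible.

The difficulty lies in part (a). The endpoint depends on the covariance through a polynomial determined by the step sizes. The original proof inverts this polynomial and applies the inverse to two scaled block matrices, whose positivity is checked by Schur complements. It then compresses the results to the row space and separates them by a first-order expansion as the scale tends to zero. This suggests a question: *can the two tasks be built so that their difference is visible directly?*

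They can. In one plane, we give the first covariance an average eigenvalue above a threshold $h$, and we give the second two eigenvalues below $h$. On the orthogonal complement, both equal $hI$. A single affine function supplies a label map that sends both tasks to the prescribed endpoint.

Our contributions are:

- We prove part (a) using only three facts about the gradient descent polynomial: it is continuous, it vanishes at zero, and it is positive just to the right of zero.
- The same proof covers every update $\Delta\in\mathbb R^{m\times n}$ with $2\le\operatorname{rank}\Delta\le n-1$, where the original constructs one particular update.
- Changing two constants brings the distance between the two geometries arbitrarily close to its largest possible value.

Part (b) already has a short proof. We include essentially that argument so that the whole theorem is proved here.

## 2 Related Work

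**Covariance information in checkpoints.** WUDI uses task vectors in place of task inputs (Cheng et al., 2025). ACE-Merging and ACTMat estimate input second moments from the Gram matrix of the update, under additional assumptions on training (Xu et al., 2026; Abdel Hameed et al., 2026). The theorem studied here concerns what can be identified without such assumptions.

**Non-uniqueness of training data.** Data forging seeks different minibatches that give the same or a similar parameter update (Thudi et al., 2021; Dixit et al., 2025). Runkel et al. (2024) observe that reconstructing data from a trained linear model can be highly underdetermined. Our setting requires more than distinct datasets: the label map must be shared, and the covariances must differ on the row space of the update after normalization.

**Spectral filters and matrix constructions.** Writing least-squares gradient descent as a polynomial filter is classical (Landweber, 1951; see also Pagliana & Rosasco, 2019). Positive-definite matrices that map given vectors to given vectors are studied by Pinkus (2004), although we use no result from that work. The closest work is Anonymous (2027, Appendices A.1 and A.3), which contains the only earlier proof of the theorem known to us. We take from it the formulation, the realization by $2n$ data points, and the argument for part (b). Its example for part (a) also varies the covariance in a single plane. Our contribution is to prescribe the update and the eigenvectors, and to replace the limiting argument by a direct comparison.

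## 3 Why Can Two Tasks Share a Checkpoint?

### 3.1 The regression setting

A task consists of centered inputs $x\in\mathbb R^n$ with covariance $H\succ0$ and labels $y=W^\star x\in\mathbb R^m$. Starting from $W_0$, full-batch gradient descent on $\frac12\mathbb E\|Wx-y\|_2^2$ follows

$$W_{t+1}=W_t-\eta_t(W_t-W^\star)H,\qquad t=0,\dots,T-1. \tag{1}$$

The steps satisfy $\eta_t\ge0$ and $\eta_{\max}=\max_t\eta_t>0$. As in Anonymous (2027), a task is *admissible* if $0\prec H\prec(2/\eta_{\max})I$, with $W^\star$ unrestricted.

For a nonzero subspace $S$ with orthogonal projector $P_S$, the *normalized geometry* of $H$ on $S$ is

$$\psi_S(H)=\frac{P_SHP_S}{\operatorname{tr}(P_SHP_S)}.$$

Let $\mathcal C(S)$ be the set of positive-semidefinite matrices with trace one and range in $S$. Let $\mathcal C_{++}(S)$ consist of those that are positive definite on $S$. For checkpoints $\mathcal O=(W_0,W_0+\Delta)$, let $\mathfrak I_S(\mathcal O)$ be the set of values $\psi_S(H)$ over all admissible tasks with $W_T=W_0+\Delta$.

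### 3.2 The information boundary at a prescribed endpoint

**Theorem 1 (Checkpoint information boundary).** *Fix a nonnegative schedule with at least one positive step, and any $W_0,\Delta\in\mathbb R^{m\times n}$ with $\Delta\ne0$. Put $S=\operatorname{row}(\Delta)$ and $r=\dim S$.*

***(a) Shared label map.*** *If $2\le r\le n-1$, there are a label map $W^\star$ and distinct covariances $0\prec H_1,H_2\prec I/(2\eta_{\max})$ such that*

$$W_T(H_1)=W_T(H_2)=W_0+\Delta,\qquad \psi_S(H_1)\ne\psi_S(H_2). \tag{2}$$

*In both runs, every positive step changes the weights.*

***(b) Unknown label map.*** *With* ri *denoting relative interior,*

$$\mathfrak I_S(\mathcal O)=\mathcal C_{++}(S)=\operatorname{ri}\mathcal C(S),\qquad \overline{\mathfrak I_S(\mathcal O)}=\mathcal C(S).$$

For $2\le r\le\min(m,n-1)$, choosing any $\Delta$ of rank $r$ gives part (a) as originally stated. The spectral bound and the nonzero steps are further properties of the original construction, and we retain both. Appendix A gives the proof.

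### 3.3 Choosing the eigenvectors first

Let $A=W^\star-W_0$. Gradient descent produces the update $A\,p(H)$, where $p(\lambda)=1-\prod_t(1-\eta_t\lambda)$. It therefore reaches $W_0+\Delta$ exactly when

$$p(\lambda)\,Aw=\Delta w\quad\text{for each eigenpair }(\lambda,w)\text{ in an eigenbasis of }H. \tag{3}$$

Take unit vectors $u\in S$ and $v\perp S$. Along the line $u+sv$, the value of $\Delta$ is constant, while $A$ can be any affine function of $s$ times that constant. Condition (3) thus becomes one scalar equation for the eigenvalue at slope $s$.

We use the perpendicular slopes $\{-1,1\}$ for $H_1$ and $\{-\frac12,2\}$ for $H_2$. The affine function is chosen so that slope $-1$ receives the eigenvalue $2h$ and the other three receive eigenvalues below $h$. The variance along $u$ is then above $h$ in the first task and below $h$ in the second. Every direction of $S$ orthogonal to $u$ has variance $h$ in both.

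### 3.4 Size and source of the ambiguity

The next two observations are proved in Appendix B and are not needed for Theorem 1. The first shows that $u$ can carry almost all of the normalized variance in one task and almost none in the other.

**Corollary 1 (Nearly maximal ambiguity).** *In Theorem 1(a), for any unit $u\in S$ and any $\varepsilon>0$, the label map and covariances can be chosen so that*

$$u^\top\psi_S(H_1)u>1-\varepsilon,\qquad u^\top\psi_S(H_2)u<\varepsilon.$$

Members of $\mathcal C(S)$ lie between $0$ and $I$, so their operator-norm distance is at most one. The corollary approaches this bound. In particular, no estimator of $\psi_S(H)$ has worst-case operator-norm error below $1/2$, even if it is given the checkpoints, the schedule, and the label map.

The second observation explains why the construction uses two different eigenbases.

**Proposition 1 (No commuting example).** *If $0\prec H_1,H_2\prec I/\eta_{\max}$ satisfy Equation (2) with a common label map, then $H_1H_2\ne H_2H_1$.*

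In this spectral range, the proof therefore cannot be reduced to a pair of diagonal covariances.

## 4 Conclusion

The shared-label ambiguity comes from two orthogonal bases of one plane. Once the update and these bases are fixed, the endpoint constraints are scalar, and comparing two variances separates the tasks. As in the original theorem, the conclusion concerns linear regression with a suitably chosen label map. It does not assert ambiguity for every label map.

## Reproducibility Statement

Appendix A proves both parts of Theorem 1 from Equation (1), using elementary linear algebra and the intermediate value theorem. It invokes no result of Anonymous (2027). Appendix B.3 gives an instance that can be checked by hand.

## A Proof of the Information Boundary

### A.1 The endpoint identity

With $A=W^\star-W_0$, Equation (1) gives $W^\star-W_t=A\prod_{j<t}(I-\eta_jH)$. Hence

$$W_T-W_0=A\,p(H),\qquad p(\lambda)=1-\prod_{t=0}^{T-1}(1-\eta_t\lambda). \tag{4}$$

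Evaluating on an eigenbasis of $H$ gives the criterion (3). We have $p(0)=0$. We also have $p>0$ on $(0,2/\eta_{\max})$, because every factor with $\eta_t>0$ has absolute value below one there.

Any $H\succ0$ comes from a finite centered dataset, namely the $2n$ equally weighted points $\pm\sqrt n\,H^{1/2}e_j$. It therefore suffices to construct $A$ and the covariances.

### A.2 Proof of Theorem 1(a)

Since $2\le r\le n-1$, there are orthonormal vectors $u,z\in S$ and a unit vector $v\in S^\perp=\ker\Delta$. Put $N=\{u,v\}^\perp$, so that $z\in N$. Fix $0<h<1/(4\eta_{\max})$, and set

$$w_s=u+sv,\qquad \ell(s)=\frac1{p(2h)}+\frac{2(1+s)}{p(h)}.$$

**The label map.** Since $\ell$ is affine and $\Delta w_s=\Delta u$ for all $s$, the rules

$$Aw_s=\ell(s)\,\Delta w_s\quad(s\in\mathbb R),\qquad Ax=\frac{\Delta x}{p(h)}\quad(x\in N) \tag{5}$$

define a linear map $A$. Take $W^\star=W_0+A$.

**The covariances.** For each $s\in\{-1,1,-\frac12,2\}$, choose $\lambda_s$ with

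$$p(\lambda_s)\,\ell(s)=1. \tag{6}$$

For $s=-1$, take $\lambda_{-1}=2h$. For the other three slopes, $2(1+s)\ge1$, so $p(0)<1/\ell(s)<p(h)$. The intermediate value theorem then gives $\lambda_s\in(0,h)$.

Both $\{w_{-1},w_1\}$ and $\{w_{-1/2},w_2\}$ are orthogonal bases of $\operatorname{span}(u,v)$. Let $H_1$ have the first pair as eigenvectors and $H_2$ the second, with eigenvalue $\lambda_s$ on $w_s$. Let both equal $hI$ on $N$. These matrices are symmetric, and $0\prec H_i\preceq2hI\prec I/(2\eta_{\max})$. By (5) and (6), both satisfy (3), so both runs end at $W_0+\Delta$.

**The comparison.** Expanding $u$ in each eigenbasis gives

$$u^\top H_1u=\frac{2h+\lambda_1}{2}>h,\qquad u^\top H_2u=\frac{4\lambda_{-1/2}+\lambda_2}{5}<h,\qquad z^\top H_iz=h. \tag{7}$$

Since $u,z\in S$, the quadratic form of $\psi_S(H_1)$ is larger at $u$ than at $z$, while that of $\psi_S(H_2)$ is smaller at $u$ than at $z$. Thus $\psi_S(H_1)\ne\psi_S(H_2)$.

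Finally, step $t$ adds $\eta_tA\big[\prod_{j<t}(I-\eta_jH_i)\big]H_i$ to the weights. This is nonzero when $\eta_t>0$, because $A\ne0$ and the other matrix factors are invertible. □

### A.3 Proof of Theorem 1(b)

This part follows the argument of Anonymous (2027, Appendix A.3).

**The compatible geometries.** For every admissible $H$, the matrix $p(H)$ is invertible, so $A=\Delta\,p(H)^{-1}$ produces the observed endpoint by (4). Thus $\mathfrak I_S(\mathcal O)$ is the image under $\psi_S$ of all admissible covariances. This image lies in $\mathcal C_{++}(S)$ because $H\succ0$. Conversely, each $C\in\mathcal C_{++}(S)$ equals $\psi_S(H)$ for $H=(C+P_{S^\perp})/\eta_{\max}$, whose eigenvalues lie in $(0,1/\eta_{\max}]$.

**Interior and closure.** Let $L$ be the affine space of symmetric trace-one matrices with range in $S$. The set $\mathcal C_{++}(S)$ is nonempty and open in $L$, and $\mathcal C_{++}(S)\subseteq\mathcal C(S)\subseteq L$. Hence $L$ is the affine hull of $\mathcal C(S)$, and $\mathcal C_{++}(S)\subseteq\operatorname{ri}\mathcal C(S)$.

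For $C\in\mathcal C(S)$, put $C_\varepsilon=(1-\varepsilon)C+\varepsilon P_S/r\in L$. If $0<\varepsilon<1$, then $C_\varepsilon\in\mathcal C_{++}(S)$, so the closed set $\mathcal C(S)$ is the closure of $\mathcal C_{++}(S)$. If $C\notin\mathcal C_{++}(S)$, choose a unit $x\in S$ with $Cx=0$. Then $x^\top C_\varepsilon x=\varepsilon/r<0$ for every $\varepsilon<0$, so $C\notin\operatorname{ri}\mathcal C(S)$. □

## B Further Proofs and an Example

### B.1 Proof of Corollary 1

For $\kappa\ge1$, repeat Appendix A.2 with the given $u$ and with

$$0<h<\frac1{4\kappa\eta_{\max}},\qquad \ell(s)=\frac1{p(2\kappa h)}+\frac{2(1+s)}{p(h/\kappa)}.$$

Now $\lambda_{-1}=2\kappa h<1/(2\eta_{\max})$, and the other three $\lambda_s$ can be taken in $(0,h/\kappa)$. Hence $u^\top H_1u>\kappa h$ and $u^\top H_2u<h/\kappa$. Since $\operatorname{tr}(P_SH_iP_S)=u^\top H_iu+(r-1)h$,

$$u^\top\psi_S(H_1)u>\frac{\kappa}{\kappa+r-1},\qquad u^\top\psi_S(H_2)u<\frac1{1+\kappa(r-1)}.$$

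Any $\kappa\ge\max\{1,(r-1)/\varepsilon\}$ gives the claim. □

### B.2 Proof of Proposition 1

On $(0,1/\eta_{\max})$, the factors $1-\eta_t\lambda$ are positive and nonincreasing, and at least one decreases strictly. Hence $p$ is injective there.

Suppose $H_1$ and $H_2$ commute, and take a common eigenbasis. If a basis vector $w$ has eigenvalues $\lambda\ne\mu$ under the two matrices, then (3) gives $p(\lambda)Aw=\Delta w=p(\mu)Aw$. This forces $Aw=0$ and $\Delta w=0$, so $P_Sw=0$. Every other basis vector is annihilated by $H_1-H_2$. Therefore $P_S(H_1-H_2)=0$, which contradicts (2). □

### B.3 A three-dimensional example

Take two unit steps, so that $p(\lambda)=2\lambda-\lambda^2$. With $h=1/5$ and $(u,z,v)=(e_1,e_2,e_3)$, Appendix A.2 gives

$$\Delta=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad A=\begin{bmatrix}1025/144&0&50/9\\0&25/9&0\end{bmatrix},\qquad \lambda_s=1-\sqrt{1-1/\ell(s)}.$$

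The eigenvalues in the plane are $(\lambda_{-1},\lambda_1)\approx(0.4000,0.0403)$ and $(\lambda_{-1/2},\lambda_2)\approx(0.1227,0.0278)$. Both tasks end exactly at $W_0+\Delta$. Their normalized geometries on $S$ are approximately $\operatorname{diag}(0.524,0.476)$ and $\operatorname{diag}(0.342,0.658)$.
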